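\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\bor}{\varovee}
\newcommand{\bneg}{{\sim}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TL}{\mathrm{TeamLTL}}
\newcommand{\TC}{\mathrm{TeamCTL}}
\newcommand{\Odc}{\mathcal{O}_{\mathrm{dc}}}
\newcommand{\Oex}{\mathcal{O}_{\mathrm{ex}}}
\newcommand{\Oth}{\mathcal{O}_{\mathrm{th}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\excl}{\mathit{excl}}
\newcommand{\one}{\mathit{one}}
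\newcommand{\need}{\mathit{need}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\NLIN}{\mathrm{NLINSPACE}}

\title{From Multisets to Sets in Asynchronous Team Logics:\\ Convergence and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set semantics of asynchronous $\TL$ is meant to describe what the multiset semantics says when every trace has unboundedly many copies. We ask whether the truth value of a formula on $n$ copies of a team converges as $n$ grows, and what the limit is. For $\TL$-formulae with $k$ Boolean disjunctions, the limit is the set semantics. It is reached at $2^k$ copies, and this bound is optimal. With the Boolean negation the limit exists, but it can differ from the set semantics.

Our main result classifies all sets of the seven temporal operators of $\TC$ with time evaluation functions, in the presence of the Boolean disjunction. There are exactly three maximal sets for which all formulae converge. For each of them, computing the limit on finite teams of ultimately periodic traces is $\PSPACE$-complete. For any set of operators not contained in one of the three, the definable sets of multiplicities on such teams are exactly those in nondeterministic linear space, and truth in the limit is $\Sigma^0_2$-complete.
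\end{abstract}

\section{Introduction}

A specification in linear temporal logic (LTL) \cite{Pnueli} constrains each execution of a system separately. Requirements that compare executions with one another, as is typical in information flow security, are known as \emph{hyperproperties} \cite{CS}. Team semantics reaches such requirements by evaluating a temporal formula on a whole collection of traces.

Krebs et al.\ \cite{KMVZ} gave LTL a synchronous and an asynchronous team semantics. They proved that synchronous \emph{path checking}, the evaluation of a formula on a finite team of ultimately periodic traces, is $\PSPACE$-complete. Gutsfeld et al.\ \cite{GMOV} introduced $\TC$, whose operators quantify over schedules called \emph{time evaluation functions}. They showed that model checking Kripke structures is highly undecidable for this logic once the Boolean disjunction $\bor$ is available. In the asynchronous logics two copies of a trace may be at different points of time, and so multiplicities affect truth.

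Kontinen, Sandstr\"om and Virtema \cite{KSV} removed this dependence for asynchronous $\TL$. They defined a set-based (\emph{lax}) semantics beside the multiset-based (\emph{strict}) one, obtained normal forms and decidability results, and related a fragment of their logic to a fragment of $\TC$. They explain the lax semantics by a general recipe: supply each trace with unboundedly many copies and see what the strict semantics says. In terms of parallel computation, the number of nodes that run each trace is left unspecified.

The recipe presupposes that the truth value settles down as copies are added. To our knowledge this has not been examined. We therefore ask the following. \emph{For which asynchronous team logics does truth on $n$ copies of a team converge? Is the limit the lax semantics, and can it be computed?}

\medskip\noindent\textbf{Our contribution.}
We show that the recipe is correct for $\TL(\bor)$ and determine how many copies it needs in the worst case. For the extension by the Boolean negation $\bneg$, the recipe converges but does not yield the lax semantics. For $\TC$ with $\bor$ we obtain a dichotomy. Call a set of temporal operators \emph{tame} if it is contained in one of
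\[
\Odc=\{\X,\X_\forall,\G_\forall,\U_\forall,\U_\exists\},\qquad
\Oex=\{\X,\X_\exists,\G_\exists,\U_\exists\},\qquad
\Oth=\{\X,\X_\exists,\X_\forall,\G_\forall\}.
\]
The subscripts stand for downward closed, existential and threshold. Tame fragments converge on all teams, and their limits on finite teams of ultimately periodic traces can be computed in polynomial space. Every other fragment can test any property of the number of copies that is decidable in nondeterministic linear space, such as primality. Table~\ref{tab} summarises the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}\toprule
Logic & Truth on $n$ copies & Limit path checking & References\\\midrule
$\TL(\bor)$ & lax semantics for $n\ge 2^k$ & & Thm.~\ref{thm:cutoff}\\
$\TL(\bneg)$ & converges, not always to lax & & Thm.~\ref{thm:aper}, Ex.~\ref{ex:neg}\\
$\TC(\Odc,\bor)$ & decreasing in $n$ & $\PSPACE$ & Lem.~\ref{lem:mono}, Thm.~\ref{thm:comp}\\
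$\TC(\Oex,\bor)$ & increasing in $n$ & $\PSPACE$ & Lem.~\ref{lem:mono}, Thm.~\ref{thm:comp}\\
$\TC(\Oth,\bor)$ & converges & $\PSPACE$ & Thms.~\ref{thm:aper}, \ref{thm:comp}\\
$\TC(\C,\bor)$, $\C$ not tame & any set in $\NLIN$ & $\Sigma^0_2$ & Thms.~\ref{thm:dich}, \ref{thm:comp}\\\bottomrule
\end{tabular}
\caption{Results of this paper. The entries of the third column are completeness results, and $k$ is the number of occurrences of $\bor$. Limit path checking is defined in Definition~\ref{def:limit}.}
\label{tab}
\end{table}

Our methods draw on parameterised verification. Copying arguments like those used for $\Oex$ are standard there \cite{GS}, and cycles of sets of states were realised by finite populations in \cite{ARZS}. It is also known that anonymous agents with suitable global operations can simulate bounded counters \cite{BEJ}.

The work closest to our upper bound for $\Odc$ concerns the \emph{sequential flow problem}, which corresponds to a single occurrence of $\U_\exists$. Colcombet, Fijalkow and Ohlmann \cite{CFO} proved this problem decidable, and Gimbert, Mascle and Totzke \cite{GMT24,GMT25} solved it in polynomial space. Their algorithms take an explicit description of the constraints as input. In a nested formula, the constraints are themselves solution sets of flow problems and are not given explicitly. Our Lemma~\ref{lem:pebble} uses the stabilisation technique of \cite{Simon94,Kirsten,GMT25} and the idea from \cite{GMT24} of sending agents through a bottleneck one by one. It inspects the constraints only through queries whose size does not depend on the constants in them. This keeps arbitrary nesting within polynomial space.

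\section{Preliminaries}

A \emph{trace} is an element of $(2^{\mathrm{AP}})^\omega$, and $t[i,\infty]$ is the suffix of $t$ from position $i$. A \emph{team} is a set of traces and a \emph{multiteam} is a multiset of traces. Copies of a trace are distinct elements of a multiteam. The \emph{support} of a multiteam is its underlying team. For $f\colon T\to\N$, the multiteam $T[f,\infty]$ arises by replacing each element $t$ with $t[f(t),\infty]$.

Formulae of $\TL$ are built from literals using $\wedge,\vee,\X,\G,\U$. We write $\TL(\bor)$ and $\TL(\bneg)$ for the extensions by $\bor$ and $\bneg$. The strict semantics \cite{KMVZ,KSV} is as follows, with $\wedge$ read classically.
\begin{align*}
T&\models l &&\Leftrightarrow&& \text{every $t\in T$ satisfies the literal $l$}\\
T&\models\varphi\vee\psi &&\Leftrightarrow&& T=T_1\uplus T_2\text{ for some }T_1\models\varphi\text{ and }T_2\models\psi\\
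T&\models\X\varphi &&\Leftrightarrow&& T[1,\infty]\models\varphi\\
T&\models\G\varphi &&\Leftrightarrow&& T[f,\infty]\models\varphi\text{ for all }f\colon T\to\N\\
T&\models\varphi\U\psi &&\Leftrightarrow&& \text{for some $f\colon T\to\N$, }T[f,\infty]\models\psi\text{ and }T'[f',\infty]\models\varphi\\
&&&&&\text{whenever $f'<f$ pointwise on }T'=\{t\in T\mid f(t)\ne0\}\\
T&\models\varphi\bor\psi &&\Leftrightarrow&& T\models\varphi\text{ or }T\models\psi\\
T&\models\bneg\varphi &&\Leftrightarrow&& T\not\models\varphi
\end{align*}
As usual, $\top=p\vee\neg p$ and $\bot=p\wedge\neg p$. LTL-formulae are \emph{flat}: they hold in a multiteam if and only if they hold classically on each of its traces.

The lax semantics $\models^l$ is defined on teams. It allows the parts of a split to overlap, and it lets $\G$ and $\U$ send each trace to a nonempty set of positions. Beyond this we only need the following description. The set $\Res(\varphi)$ of \emph{resolutions} of $\varphi\in\TL(\bor)$ consists of the LTL-formulae obtained by replacing each occurrence of a Boolean disjunction with one of its disjuncts. If $\bor$ occurs $k$ times, then $|\Res(\varphi)|\le2^k$.

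\begin{theorem}[{\cite[Theorem 5 and the proof of Theorem 10]{KSV}}]\label{thm:ksv}
Let $\varphi\in\TL(\bor)$. Then $T\models^l\varphi$ if and only if some $\alpha\in\Res(\varphi)$ holds on all traces of $T$.
\end{theorem}

We take $\TC$ in the form given in \cite[Section 6]{KSV}. A \emph{step} leads from $T$ to $T[f,\infty]$, where $f\colon T\to\{0,1\}$ is not identically zero. A \emph{run} is an infinite sequence of steps $T_0\to T_1\to\cdots$. Runs from $T$ are just the initial time evaluation functions for $T$, which are by definition stepwise and strictly monotone. We adopt the convention that the empty multiteam steps to itself, so that it satisfies every formula without $\bneg$. The subscripts $\exists$ and $\forall$ quantify over the runs with $T_0=T$, and the run is required to satisfy
\begin{itemize}
\item $T_1\models\varphi$, for $\X_\exists\varphi$ and $\X_\forall\varphi$;
\item $T_i\models\varphi$ for all $i$, for $\G_\exists\varphi$ and $\G_\forall\varphi$;
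\item for some $k$, $T_k\models\psi$ and $T_i\models\varphi$ for all $i<k$, for $\varphi\U_\exists\psi$ and $\varphi\U_\forall\psi$.
\end{itemize}
Together with the synchronous $\X$, this gives seven temporal operators. For a set $\C$ of these, $\TC(\C)$ is built from literals using $\wedge$, $\vee$ and $\C$, and $\TC(\C,\bor)$ also allows $\bor$.

\begin{definition}\label{def:limit}
For a team $T$, let $nT$ be the multiteam with $n$ copies of each trace of $T$. The \emph{spectrum} of $\varphi$ on $T$ is
\[
\Spec(\varphi,T)=\{n\ge1\mid nT\models\varphi\}.
\]
We say that $\varphi$ \emph{converges} on $T$ if this set is finite or cofinite, and write $T\models^\infty\varphi$ if it is cofinite. A \emph{lasso team} is a finite team of ultimately periodic traces, each given by a prefix and a period. \emph{Limit path checking} is the problem of deciding, given $\varphi$ and a lasso team $T$, whether $T\models^\infty\varphi$.
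\end{definition}

The suffixes of the traces of a lasso team form a set $Q$ of linear size. We call its members \emph{places} and write $q^+$ for $q[1,\infty]$. The elements of a finite multiteam over $Q$ are \emph{tokens}, and we identify the multiteam with its vector of multiplicities in $\N^Q$. A step thus advances a nonempty set of tokens, each from its place $q$ to $q^+$. Finally, $\NLIN$ is the class of sets of positive integers accepted in nondeterministic linear space, with the input written in binary.

\section{Many-copy Limits for TeamLTL}

The next lemma shows that a formula fails strictly as soon as its resolutions are refuted by different elements.

\begin{lemma}\label{lem:sdr}
Let $\varphi\in\TL(\bor)$. If a multiteam $T$ has pairwise distinct elements $t_\alpha$, for $\alpha\in\Res(\varphi)$, such that $t_\alpha\not\models\alpha$, then $T\not\models\varphi$.
\end{lemma}
\begin{proof}
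We use induction on $\varphi$. The cases of literals, $\bor$ and $\X$ are immediate. For $\G\psi$, move each $t_{\G\alpha}$ to a position where $\alpha$ fails and apply the induction hypothesis.

Suppose $\varphi=\psi\circ\theta$ with $\circ\in\{\wedge,\vee,\U\}$. The given elements are $t_{\alpha,\beta}$, for $(\alpha,\beta)\in\Res(\psi)\times\Res(\theta)$. If these pairs are coloured red and blue, then one of the following holds.
\begin{itemize}
\item[(i)] Every $\alpha$ belongs to a red pair.
\item[(ii)] For some $\alpha$, all pairs $(\alpha,\beta)$ are blue.
\end{itemize}
For $\wedge$, colour a pair red if $t_{\alpha,\beta}\not\models\alpha$. The induction hypothesis gives $T\not\models\psi$ in case (i) and $T\not\models\theta$ in case (ii). For $\vee$, fix a split $T_1\uplus T_2$ and colour a pair red if $t_{\alpha,\beta}\in T_1$. We obtain $T_1\not\models\psi$ or $T_2\not\models\theta$.

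For $\U$, fix $f\colon T\to\N$ and colour a pair red if $\beta$ holds on $t_{\alpha,\beta}$ at position $f(t_{\alpha,\beta})$. In case (ii) we get $T[f,\infty]\not\models\theta$. In case (i), choose a red pair for each $\alpha$. Since its element refutes $\alpha\U\beta$, it refutes $\alpha$ at a position below $f(t_{\alpha,\beta})$. Let $f'$ select these positions and be zero on the rest of $T'$. Then $f'<f$ and $T'[f',\infty]\not\models\psi$.
\end{proof}

\begin{theorem}\label{thm:cutoff}
Let $\varphi\in\TL(\bor)$ have $k$ occurrences of $\bor$. For every team $T$ and every $n\ge2^k$, we have $nT\models\varphi$ if and only if $T\models^l\varphi$. For no $k\ge1$ can the bound $2^k$ be lowered.
\end{theorem}
\begin{proof}
If $T\models^l\varphi$, then $nT$ satisfies a resolution of $\varphi$, by Theorem~\ref{thm:ksv} and flatness. All connectives of $\TL(\bor)$ are monotone, so $nT\models\varphi$. If $T\not\models^l\varphi$, then each resolution is refuted by a trace of $T$. As $n\ge|\Res(\varphi)|$, we can choose distinct copies of these traces and apply Lemma~\ref{lem:sdr}.

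For optimality, let $\theta=\bigvee_{i=1}^k(p_i\bor\neg p_i)$. A multiteam satisfies $\theta$ if and only if there are literals $l_i\in\{p_i,\neg p_i\}$ such that each element satisfies one of them. Equivalently, some valuation of $p_1,\dots,p_k$ is not the first letter of any element. If all $2^k$ valuations occur along $t$, then $\Spec(\G\theta,\{t\})=\{1,\dots,2^k-1\}$.
\end{proof}

Convergence survives the addition of the Boolean negation. The same argument covers one of the tame sets.

\begin{theorem}\label{thm:aper}
Every formula of $\TL(\bneg)$ and of $\TC(\Oth,\bor)$ converges on every team.
\end{theorem}
\begin{proof}
A finite commutative monoid $M$ is \emph{aperiodic} if there is $N\ge1$ with $m^N=m^{N+1}$ for all $m\in M$. Direct products of such monoids are aperiodic. So is the monoid $\mathcal P(M)$ of subsets under elementwise multiplication. Indeed, let $n=N|M|$ and $A\subseteq M$. A product of $n$ members of $A$ contains some factor at least $N$ times, and a product of $n+1$ members contains some factor at least $N+1$ times. Adding or removing one such factor shows $A^n=A^{n+1}$.

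A \emph{summary} is a map $h$ from multiteams to a finite commutative aperiodic monoid such that $h(S\uplus T)=h(S)h(T)$. Since $h(nT)=h(T)^n$ is eventually constant, it suffices to show that the truth of each formula is determined by a summary.

For a literal, take its truth value in $(\{0,1\},\cdot)$. For a compound formula, a direct product gives one summary $h$ that determines all immediate subformulae. This settles $\wedge$, $\bor$ and $\bneg$. In the other cases, map $T$ to
\begin{align*}
\vee&:\quad\{(h(T_1),h(T_2))\mid T=T_1\uplus T_2\},\\
\X&:\quad h(T[1,\infty]),\\
\G&:\quad\{h(T[f,\infty])\mid f\colon T\to\N\},\\
\U&:\quad\bigl\{\bigl(h(T[f,\infty]),\{h(T'[f',\infty])\mid f'<f\}\bigr)\bigm| f\colon T\to\N\bigr\},\\
\G_\forall&:\quad\{h(T[f,\infty])\mid f\colon T\to\N\text{ bounded}\},\\
\X_\exists,\X_\forall&:\quad\{(h(T[f,\infty]),b_f)\mid f\colon T\to\{0,1\}\}.
\end{align*}
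Here $b_f\in(\{0,1\},\cdot)$ is $1$ exactly when $f$ is identically zero. The choices on $S$ and on $T$ are independent in $S\uplus T$, so each map is a summary. Each determines the truth of the formula by the respective semantic clause.
\end{proof}

\begin{example}\label{ex:neg}
Let $t=\{p\}\emptyset^\omega$ and $\varphi=(\bneg\bot\wedge\G(p\bor\neg p))\vee\top$. Then $n\{t\}\models\varphi$ for all $n\ge1$, since a single copy can be split off to the left. In the lax semantics the left part must be $\{t\}$, and $\{t\}\not\models^l\G(p\bor\neg p)$. Hence $\models^\infty$ and $\models^l$ differ on $\TL(\bneg)$.
\end{example}

\section{A Dichotomy Theorem for TeamCTL}

In this section we determine the fragments of $\TC$ for which the limit exists.

\begin{theorem}\label{thm:dich}
Let $\C$ be a set of temporal operators of $\TC$.
\begin{enumerate}
\item If $\C$ is tame, then every $\TC(\C,\bor)$-formula converges on every team.
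\item Otherwise, the spectra of $\TC(\C,\bor)$-formulae on lasso teams are exactly the sets in $\NLIN$. If moreover $\U_\exists\in\C$, then this holds already for $\TC(\C)$.
\end{enumerate}
\end{theorem}

\subsection{Tame sets of operators}

The first claim follows from Theorem~\ref{thm:aper} and the next lemma, by which truth in $nT$ is decreasing in $n$ for $\Odc$ and increasing for $\Oex$. For the universal operators, compare \cite[Proposition 3.6]{GMOV}.

\begin{lemma}\label{lem:mono}
Suppose that $T\models\varphi$.
\begin{enumerate}
\item If $\varphi\in\TC(\Odc,\bor)$ and $S\subseteq T$, then $S\models\varphi$.
\item If $\varphi\in\TC(\Oex,\bor)$ and there is a trace-preserving surjection $S\to T$, then $S\models\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are proved by induction, and we may assume $S\ne\emptyset$. For the first, splits restrict to $S$. A run from $S$ extends to a run from $T$ in which the other elements never move, which handles $\X_\forall$, $\G_\forall$ and $\U_\forall$. For $\U_\exists$, restrict the witnessing finite sequence of steps to $S$ and delete the steps in which nothing moves. For the second claim, pull the witnessing splits and runs back along the surjection. By surjectivity, each step still moves some element. The remaining cases are immediate.
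\end{proof}

\begin{example}\label{ex:bottle}
The limit is not compositional on sets. Let $\theta=\neg b\vee\X_\forall\neg b$. For $n\ge2$, the formulae $\theta$ and $\neg b$ agree on every $nT$, because a step may leave one copy of a trace behind. Now let $t=\{a\}\{b\}\{c\}^\omega$. No $n\{t\}$ satisfies $\neg b\U_\exists c$. Every $n\{t\}$ satisfies $\theta\U_\exists c$, since the copies can pass through $b$ one at a time. Infinitely many copies cannot do so in finitely many steps, so the limit also differs from truth at infinite multiplicity.
\end{example}

\subsection{The remaining sets of operators}

We use lasso teams that consist of disjoint \emph{cycles}. A cycle $q_1,\dots,q_m$, where $m\ge2$, is the set of suffixes of $(\{q_1\}\cdots\{q_m\})^\omega$, for propositions $q_i$ used nowhere else. We name each place by its first proposition. Thus $q\mapsto q^+$ is a permutation of $Q$ without fixed points. Consider the following properties of a multiteam over $Q$.
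\begin{itemize}
\item $\excl(q,r)$, for $q\ne r$: the places $q$ and $r$ are not both occupied.
\item $\one(q)$: there is at most one token on $q$.
\item $\need(q,B)$, for $q\notin B\ne\emptyset$: if $q$ is occupied, then so is some place in $B$.
\end{itemize}

\begin{lemma}\label{lem:tests}
The following hold on multiteams over disjoint cycles.
\begin{enumerate}
\item $\excl$ is definable with either of $\bor$ and $\U_\exists$.
\item $\one$ is definable from $\excl$ and any one of $\X_\forall$, $\G_\forall$ and $\U_\forall$.
\item $\need(q,B)$ is definable with $\X_\exists$. If $B$ avoids the cycle of $q$, it is also definable with $\G_\exists$.
\item On nonempty multiteams, the negations of all three properties are definable with $\X_\exists$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonempty $P\subseteq Q$, put $\theta|_P=(\bigwedge_{q\in P}\neg q)\vee((\bigvee_{q\in P}q)\wedge\theta)$. This formula holds if and only if the tokens on $P$ satisfy $\theta$.

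1. Use $\neg q\bor\neg r$ or $(r\U_\exists(q\vee r^+))|_{\{q,r\}}$. The until formula succeeds at once if $r$ is empty, and after one step if only $r$ is occupied. If both places are occupied, then neither of its arguments holds initially.

2. Use $\theta|_{\{q\}}$, where $\theta$ is $\X_\forall\neg q$, $\G_\forall\excl(q,q^+)$ or $q\U_\forall\neg q$. A single token satisfies each of these. With several tokens, a run in which one token rests and the others always move refutes each of them.

3. Use $\X_\exists(q\vee\bigvee_{r\in B}r^+)$ or $\G_\exists(q\vee\bigvee_{r\in B^*}r)$, relativised to $B\cup\{q\}$. Here $B^*$ is the union of the cycles that meet $B$. If $B$ is occupied, move exactly the tokens that start on $B$. If only $q$ is occupied, then some token must move to $q^+$, which satisfies no disjunct.

4. On nonempty multiteams, $\occ(q)=\bigwedge_{r\ne q}\need(r,\{q\})$ says that $q$ is occupied. The negations of $\excl(q,r)$ and $\need(q,B)$ are $\occ(q)\wedge\occ(r)$ and $\occ(q)\wedge\bigwedge_{r\in B}\neg r$. The negation of $\one(q)$ is $\occ(q)\wedge(\X_\exists\X_\exists q^+)|_{\{q\}}$. Indeed, as in \cite[Example 3.5]{GMOV}, several tokens can share the two steps, whereas a single token moves past $q^+$.
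\end{proof}

A \emph{machine} is a finite directed graph $(V,E)$ without self-loops, whose vertices carry instructions $\mathit{skip}$, $\mathit{inc}_j$, $\mathit{dec}_j$, $\mathit{zero}_j$ or $\mathit{full}_j$. It has two distinct vertices $v_0$ and $\acc$, both labelled $\mathit{skip}$. Under the \emph{bound} $n\ge1$, the counters start at $0$ and range over $\{0,\dots,n\}$. The last two instructions test counter $j$ for $0$ and for $n$. A \emph{computation} is a path from $v_0$ along which every instruction can be executed.

Given a machine $M$, take a cycle $v^0,\dots,v^4$ for each vertex $v$ and a cycle $a_j,i_j^2,i_j^3,b_j,d_j^2,d_j^3$ for each counter $j$. The number of tokens on $b_j$ represents the value of the counter. The places $i_j^h$ and $d_j^h$ are called \emph{gates}. Let
\[
T_M=\{v_0^2\}\cup\{v^0\mid v\ne v_0\}\cup\{a_j\mid j\text{ a counter}\}.
\]
Every multiteam reachable from $nT_M$ has $n$ tokens on each cycle. A multiteam with $n$ tokens on each cycle is \emph{legal} if it has one of the following types.
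\begin{description}
\item[Type $(v,h)$, for $v\in V$ and $h\in\{2,3\}$.] The tokens of the cycle of $v$ are on $v^h$, and those of every other vertex $w$ are on $w^0$. If $v$ is labelled $\mathit{inc}_j$ (resp.\ $\mathit{dec}_j$), then the gate $i_j^h$ (resp.\ $d_j^h$) holds exactly one token. All other gates are empty. If $v$ is labelled $\mathit{zero}_j$ (resp.\ $\mathit{full}_j$), then $b_j$ (resp.\ $a_j$) is empty.
\item[Type $(u,v)$, for $(u,v)\in E$.] The tokens of $u$ are on $u^4$, those of $v$ are on $v^1$, and those of every other vertex $w$ are on $w^0$. All gates are empty.
\end{description}

\begin{lemma}\label{lem:sim}
Consider sequences of steps from $nT_M$ through legal multiteams. There is an infinite one if and only if $M$ has an infinite computation under the bound $n$. There is one that empties $\acc^0$ if and only if a computation under the bound $n$ visits $\acc$.
\end{lemma}
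\begin{proof}
We first show that no step preserves the type. In such a step the tokens of the vertex cycles stay where they are. A token on a gate with superscript $2$ cannot advance, since the next gate must remain empty. A token on a gate with superscript $3$ cannot advance, since there is no token to replace it. Hence no token can leave $a_j$ or $b_j$ either, and nothing moves.

As a token advances by at most one place, the only steps between legal multiteams are therefore of the forms
\[
(u,v)\to(v,2)\to(v,3)\to(v,w).
\]
If $v$ is labelled $\mathit{inc}_j$, these three steps carry exactly one token from $a_j$ through the two gates to $b_j$. For $\mathit{dec}_j$ they carry one from $b_j$ to $a_j$. No other token of a counter cycle can move. The type $(v,2)$ can thus be entered precisely when the instruction of $v$ is executable, and the three steps execute it. Since $nT_M$ has type $(v_0,2)$ and represents the values $0$, both claims follow.
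\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(2)]
Fix $Q$. By induction on $\varphi$, the set of vectors in $\N^Q$ that satisfy $\varphi$ is accepted in nondeterministic linear space. Splits and steps never increase the number of tokens, so they can be guessed in linear space. This handles $\vee$ and the existential operators; for $\G_\exists$ we guess a path to a repeated vector. The universal operators follow by closure under complement \cite{Immerman,Szel}, and the other cases are immediate. Hence every spectrum is in $\NLIN$.

Conversely, let $A\in\NLIN$. In unary notation, $A$ is accepted in nondeterministic logarithmic space, and hence by a two-way nondeterministic multihead automaton \cite{Hartmanis}. Represent the heads by counters and use further counters as a clock, so that all computations halt. Then attach a cycle of two $\mathit{skip}$ vertices at the accepting vertex. We obtain a machine $M$ for which the following are equivalent: $n\in A$; some computation under the bound $n$ visits $\acc$; some computation under the bound $n$ is infinite.

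As $\C$ is not tame, it meets each of the sets
\[
\{\X_\exists,\G_\exists\},\qquad\{\X_\forall,\G_\forall,\U_\forall\},\qquad\{\G_\exists,\U_\exists,\U_\forall\}.
\]
By the first two and Lemma~\ref{lem:tests}, we can express the conjunction $\Inv$ of
\begin{itemize}
\item[(a)] $\excl(q,r)$, for all $q\ne r$ that no legal multiteam, for any $n$, occupies together;
\item[(b)] $\one(g)$, for all gates $g$;
\item[(c)] $\need(v^h,\{g\})$, whenever the type $(v,h)$ prescribes a token on the gate $g$;
\item[(d)] $\need(v^0,\{u^1,u^2,u^3\mid u\ne v\})$ and $\need(v^1,\{u^4\mid u\ne v\})$, for all $v\in V$.
\end{itemize}
Legal multiteams satisfy $\Inv$. Conversely, suppose a multiteam with $n\ge1$ tokens on each cycle satisfies $\Inv$. By (a), each vertex cycle has just one occupied place, and at most one place $u^4$ is occupied. By (d) and $|V|\ge2$, some $v^h$ with $h\in\{1,2,3\}$ is then occupied. If $h\in\{2,3\}$, then (a) empties all the places that type $(v,h)$ requires to be empty, while (b) and (c) put exactly one token on the prescribed gate, if there is one. If $h=1$, then (d) gives an occupied $u^4$, and (a) forces $(u,v)\in E$ and the type $(u,v)$. Thus $\Inv$ defines legality.

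By Lemma~\ref{lem:sim}, each of the formulae
\[
\G_\exists\Inv\qquad\text{and}\qquad\Inv\U_\exists(\Inv\wedge\neg\acc^0)
\]
has spectrum $A$ on $T_M$. If $\U_\exists\in\C$, then $\bor$ is not needed to write the second one. If $\C$ contains neither $\G_\exists$ nor $\U_\exists$, then it contains $\X_\exists$ and $\U_\forall$. Lemma~\ref{lem:tests}(4) and $\bor$ now give a formula $\mathit{Bad}$ that expresses the failure of $\Inv$ on nonempty multiteams. The spectrum of $\top\U_\forall\mathit{Bad}$ on $T_M$ is the complement of $A$. This suffices, as $\NLIN$ is closed under complement.
\end{proof}

\section{Computational Properties}

We now show that the same dividing line governs the complexity of the limit.

\begin{theorem}\label{thm:comp}
Let $\C$ be a set of temporal operators of $\TC$.
\begin{enumerate}
\item If $\C$ is tame, then limit path checking for $\TC(\C,\bor)$ is in $\PSPACE$.
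\item It is $\PSPACE$-complete for each of $\Odc$, $\Oex$ and $\Oth$.
\item If $\C$ is not tame, then it is $\Sigma^0_2$-complete. So is deciding whether a given formula converges on a given lasso team.
\end{enumerate}
\end{theorem}

The main difficulty is $\U_\exists$ in the downward closed fragment. By Example~\ref{ex:bottle}, we must keep track of some individual tokens beside the large groups. We show that polynomially many suffice.

A \emph{position} $c$ is a finite family of named pebbles on $Q$, each of which is \emph{light} or \emph{heavy}. The multiteam $c[n]$ has one token for each light pebble and $n$ tokens for each heavy one. Let $D\subseteq\N^Q$ be downward closed. We write $c\in D$ if $c[n]\in D$ for all $n$. A \emph{$D$-path} is a finite sequence of steps, each of which starts in $D$. By $c+\mathsf H_q$ and $c+\mathsf L_q$ we mean $c$ with a new heavy or light pebble on $q$.

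\begin{definition}
The relation $\Rightarrow_j$ between positions with the same pebbles is the reflexive transitive closure of the following moves.
\begin{description}
\item[(Advance)] If $c\in D$, move any set of pebbles, each from its place $q$ to $q^+$.
\item[(Pour)] If $j\ge1$ and $c+\mathsf H_q+\mathsf L_p\Rightarrow_{j-1}c+\mathsf H_q+\mathsf L_q$, move a heavy pebble of $c$ from $p$ to $q$.
\end{description}
\end{definition}

The premise of a pour says that one token can be carried from $p$ to $q$ while both places hold large groups, with everything else returning to where it was. The proof of the next lemma is in Appendix~\ref{app}.

\begin{lemma}\label{lem:pebble}
Let $D,F\subseteq\N^Q$ be downward closed and $\kappa=|Q|^2$. There is a $D$-path from $c[n]$ into $F$ for every $n$ if and only if $c\Rightarrow_\kappa c'$ for some $c'\in F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
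We may assume that the given team $T$ is nonempty.

\smallskip\noindent\textbf{Upper bound for $\Odc$.}
Write $c\models\varphi$ if $c[n]\models\varphi$ for all $n$. By Lemma~\ref{lem:mono}, it is equivalent to require this for infinitely many $n$. We decide this relation recursively, starting with one heavy pebble on each trace of $T$.

Literals, $\wedge$, $\bor$ and $\X$ have their usual clauses. We have $c\models\psi\vee\theta$ if and only if the pebbles can be partitioned into $c_1\models\psi$ and $c_2\models\theta$. For the nontrivial direction, take a split of $c[2n]$. Assign each light pebble to the side of its token, and each heavy pebble to a side that receives at least $n$ of its tokens. Some partition arises for infinitely many $n$.

If $c$ has no heavy pebble, then $\X_\forall$, $\G_\forall$ and $\U_\forall$ are evaluated by searching the step graph on positions for a violating path or lasso. Otherwise, let $P\ne\emptyset$ be the set of places with a heavy pebble.
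\begin{itemize}
\item $c\models\X_\forall\psi$ if and only if $c'\models\psi$ for every $c'$ obtained as follows: advance a possibly empty set of light pebbles, and replace the heavy pebbles by one on each place of $P\cup P^+$. Indeed, each successor of $c[n]$ is contained in some $c'[n']$, and each $c'[n]$ is contained in a successor of $c[2n]$.
\item $c\models\G_\forall\psi$ if and only if $c'\models\psi$ for every $c'$ obtained as follows: advance the light pebbles arbitrarily far, and replace the heavy pebbles by one on each place reachable from $P$. The reason is the same, with $c[n|Q|]$ in place of $c[2n]$.
\item $c\models\psi\U_\forall\theta$ if and only if $c\models\theta$. For the nontrivial direction, suppose $c[n]\not\models\theta$. In $c[n+1]$, let one surplus token move forever while the others rest. By downward closure, $\theta$ never holds on this run.
\end{itemize}
For $\psi\U_\exists\theta$, apply Lemma~\ref{lem:pebble} to the sets $D$ and $F$ defined by $\psi$ and $\theta$. Deciding $c\Rightarrow_jc'$ is a reachability problem on positions. Each move is tested either by evaluating $\psi$ or by a call to $\Rightarrow_{j-1}$ with two more pebbles. The whole recursion therefore has depth $O(|\varphi|\kappa)$, and its positions have $|T|+O(|\varphi|\kappa)$ pebbles. By Savitch's algorithm, each level takes polynomial space.

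\smallskip\noindent\textbf{Upper bound for $\Oex$.}
Let $P\subseteq Q$ and let $\psi$ be a subformula. By Lemma~\ref{lem:mono}, $P\models^\infty\psi$ if and only if some finite multiteam with support $P$ satisfies $\psi$. Moreover, there is one $K\ge1$ such that, whenever $P\models^\infty\psi$, every multiteam with support $P$ and multiplicities at least $K$ satisfies $\psi$. It follows that literals, $\wedge$, $\bor$ and $\X$ have their usual clauses on sets, and that $\vee$ is evaluated by covers $P=P_1\cup P_2$.

A \emph{set step} from $P\ne\emptyset$ is a cover $P=A\cup B$ with $B\ne\emptyset$. It leads to $A\cup B^+$, with a resting edge $(q,q)$ for each $q\in A$ and a moving edge $(q,q^+)$ for each $q\in B$. Every step induces a set step on the supports. Conversely, a finite sequence of set steps forms a layered graph in which every edge lies on a path from the first layer to the last. Sending $K$ tokens along each such path realises the sequence with multiplicities at least $K$. Hence $\X_\exists$ and $\U_\exists$ are evaluated on the graph of set steps.

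We claim that $P\models^\infty\G_\exists\psi$ if and only if there is a lasso $P\to^*P'\to^+P'$ of set steps through sets satisfying $\psi$ in the limit, such that the product $R$ of the edge relations along its loop satisfies $R^{-1}\subseteq R^*$. The last condition says that every edge of the loop lies on a closed walk, once its first and last layers are identified.

An infinite run of a finite multiteam eventually repeats the places of all its individual tokens, and this gives such a lasso. Conversely, choose a closed walk through each edge of the loop, cut the walks into paths from the first layer to the last, and send $K$ tokens along each path. This gives a nonempty sequence of steps from some vector $y$ with support $P'$ back to $y$, so $y\models\G_\exists\psi$. Realise $P\to^*P'$ with so many tokens that the last vector dominates $y$. By Lemma~\ref{lem:mono} this vector satisfies $\G_\exists\psi$, and hence so does the first. This proves the claim.

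The lasso can be guessed one set step at a time while $R$ is maintained. Thus each level of the recursion takes polynomial space.

\smallskip\noindent\textbf{Upper bound for $\Oth$.}
Let $m=\max(2,|Q|)$. Write $x\approx_Ny$ if $\min(x,N)=\min(y,N)$, coordinatewise for vectors. Suppose that $a\approx_{mN}b$ are numbers and $a=a_1+\dots+a_m$. Then $b=b_1+\dots+b_m$ for some $b_i\approx_Na_i$. Indeed, if $a\ne b$, then some $a_i$ is at least $N$; truncate the other summands at $N$ and let $b_i$ be the remainder.

A split, a step, or the choice of a reachable multiteam distributes the tokens of each place among at most $m$ alternatives. The relation $\approx_N$ respects sums and preserves whether some token moves. By induction, vectors $x\approx_{m^d}y$ thus agree on all formulae of nesting depth at most $d$. It remains to evaluate $\varphi$ on $m^{|\varphi|}T$. With multiplicities in binary, recursively enumerating all distributions takes polynomial space.

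\smallskip\noindent\textbf{Lower bounds.}
Whether a machine $M$ reaches $\acc$ under the bound $1$ is $\PSPACE$-hard, as the counters can store the tape bits of a space-bounded Turing machine. When each cycle has one token, each type just says that certain places are empty. Legality is then defined by a Boolean disjunction $\Inv_1$ of polynomially many conjunctions of literals. By Lemma~\ref{lem:sim}, the formula $\Inv_1\U_\exists(\Inv_1\wedge\neg\acc^0)$ holds in $T_M$ if and only if $\acc$ is reached. Both parts of Lemma~\ref{lem:mono} apply to this formula, so its truth in $nT_M$ does not depend on $n$. This gives hardness for $\Odc$ and $\Oex$.

For $\Oth$, take a quantified Boolean formula with variables $x_1,\dots,x_m$, quantified in this order. For each $i$ and $b\in\{0,1\}$, take a cycle $y_{i,b}^0,y_{i,b}^1,y_{i,b}^2$, and let $T$ consist of the places $y_{i,b}^0$. Say that $x_i$ is \emph{unset} if the occupied places of its two cycles are $y_{i,0}^0$ and $y_{i,1}^0$. Say that it \emph{has value} $b$ if they are $y_{i,b}^1$ and $y_{i,1-b}^0$.

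Using $\occ(q)$, $\neg q$, $\wedge$ and $\bor$, any Boolean condition on the set of occupied places can be written with polynomial overhead. Let $\sigma_i$ say that $x_1,\dots,x_i$ have values and the other variables are unset, and let $\bar\sigma_i$ express its negation. A multiteam satisfying $\sigma_{i-1}$ has exactly two successors satisfying $\sigma_i$. They keep the earlier values and give $x_i$ either value. Let $\varphi_{m+1}$ say that the values satisfy the matrix. Let $\varphi_i$ be $\X_\exists(\sigma_i\wedge\varphi_{i+1})$ or $\X_\forall(\bar\sigma_i\bor\varphi_{i+1})$, according to the quantifier of $x_i$. For every $n\ge1$, we have $nT\models\varphi_1$ if and only if the given formula is true.

\smallskip\noindent\textbf{Sets that are not tame.}
The relation $nT\models\varphi$ is decidable, so both problems are in $\Sigma^0_2$. Whether a given Turing machine enumerates a finite set is $\Sigma^0_2$-complete \cite{Soare}. Given such a machine, let $A$ contain all odd $n$, and all even $n$ for which no new element is enumerated at time $\lfloor\log_2n\rfloor$. This set is infinite and decidable in linear space. It is cofinite if and only if the enumerated set is finite. The construction in Theorem~\ref{thm:dich}(2) is effective and produces $\varphi$ and $T$ with $\Spec(\varphi,T)=A$. This is a reduction to both problems.
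\end{proof}

\section{Conclusion}

We examined whether adding copies turns multiset semantics into a set semantics. For $\TL(\bor)$ it yields the lax semantics after at most $2^k$ copies, and for $\TL(\bneg)$ it yields a different set semantics. For $\TC$ with $\bor$, a limit always exists exactly in the tame fragments, and there it can be computed on lasso teams in polynomial space. All other fragments can run arbitrary nondeterministic linear space computations on the number of copies. The following questions remain open.
\begin{itemize}
\item For which tame sets is $\models^\infty$ decidable on the trace sets of finite Kripke structures?
\item How many copies are needed to reach the limit for $\Odc$ and $\Oex$, in terms of the formula and the lasso team?
\item How does the classification change when neither $\bor$ nor $\U_\exists$ is available, or when time evaluation functions are required to be fair?
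\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ARZS} B.~Aminof, S.~Rubin, F.~Zuleger, and F.~Spegni. Liveness of parameterized timed networks. In \emph{ICALP}, 2015.
\bibitem{BEJ} M.~Blondin, J.~Esparza, and S.~Jaax. Expressive power of broadcast consensus protocols. In \emph{CONCUR}, 2019.
\bibitem{CS} M.~R. Clarkson and F.~B. Schneider. Hyperproperties. \emph{J. Comput. Secur.}, 18(6), 2010.
\bibitem{CFO} T.~Colcombet, N.~Fijalkow, and P.~Ohlmann. Controlling a random population. \emph{Log. Methods Comput. Sci.}, 17(4), 2021.
\bibitem{GS} S.~M. German and A.~P. Sistla. Reasoning about systems with many processes. \emph{J. ACM}, 39(3), 1992.
\bibitem{GMT24} H.~Gimbert, C.~Mascle, and P.~Totzke. Optimally controlling a random population. arXiv:2411.15181.
\bibitem{GMT25} H.~Gimbert, C.~Mascle, and P.~Totzke. Optimal sequential flows. arXiv:2511.13806.
\bibitem{GMOV} J.~O. Gutsfeld, A.~Meier, C.~Ohrem, and J.~Virtema. Temporal team semantics revisited. In \emph{LICS}, 2022. arXiv:2110.12699.
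\bibitem{Hartmanis} J.~Hartmanis. On non-determinancy in simple computing devices. \emph{Acta Informatica}, 1, 1972.
\bibitem{Immerman} N.~Immerman. Nondeterministic space is closed under complementation. \emph{SIAM J. Comput.}, 17(5), 1988.
\bibitem{Kirsten} D.~Kirsten. Distance desert automata and the star height problem. \emph{RAIRO Theor. Inform. Appl.}, 39(3), 2005.
\bibitem{KSV} J.~Kontinen, M.~Sandstr\"om, and J.~Virtema. Set semantics for asynchronous TeamLTL: Expressivity and complexity. arXiv:2304.10915, 2023 (whose numbering we follow). Later versions in \emph{MFCS} 2023 and \emph{Inf. Comput.}, 304, 2025.
\bibitem{KMVZ} A.~Krebs, A.~Meier, J.~Virtema, and M.~Zimmermann. Team semantics for the specification and verification of hyperproperties. In \emph{MFCS}, 2018.
\bibitem{Pnueli} A.~Pnueli. The temporal logic of programs. In \emph{FOCS}, 1977.
\bibitem{Simon90} I.~Simon. Factorization forests of finite height. \emph{Theor. Comput. Sci.}, 72(1), 1990.
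\bibitem{Simon94} I.~Simon. On semigroups of matrices over the tropical semiring. \emph{RAIRO Theor. Inform. Appl.}, 28, 1994.
\bibitem{Soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{Szel} R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica}, 26, 1988.
\end{thebibliography}

\appendix
\section{Appendix}\label{app}

We prove Lemma~\ref{lem:pebble} after two auxiliary lemmas. Note that ${\Rightarrow_j}\subseteq{\Rightarrow_{j+1}}$, by induction on $j$.

\begin{lemma}\label{lem:weak}
Suppose that $c\Rightarrow_jc'$.
\begin{enumerate}
\item The relation still holds if a pebble is deleted on both sides, or a heavy pebble is made light on both sides.
\item If each heavy pebble is replaced by any number of tokens, the same on both sides, and each light pebble by one token, then a $D$-path joins the resulting vectors.
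\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, and it suffices to treat a single move. For an advance, both claims follow from the downward closure of $D$. In the second claim we omit the step if it moves no token.

Consider a pour from $p$ to $q$. If the pebble changed in the first claim is not the poured one, apply the induction hypothesis to the premise. If the poured pebble is deleted, omit the move. If it is made light, delete it and $\mathsf H_q$ from the premise, and let $\mathsf L$ take its role.

For the second claim, suppose that the poured pebble stands for $s$ tokens. For $i=0,\dots,s-1$, apply the induction hypothesis to the premise, with $s-1-i$ tokens for the poured pebble and $i$ for $\mathsf H_q$. The net effect of each application is to transfer one token from $p$ to $q$. Concatenate the resulting $D$-paths.
\end{proof}

Relations on $Q$ are composed from left to right. Let $e=ee$ be an idempotent relation. A place $p$ is a \emph{loop} of $e$ if $(p,p)\in e$. Every $(x,y)\in e$ \emph{factors} through a loop $p$, meaning that $(x,p),(p,y)\in e$. This is because $e=e^m$ for all $m\ge1$, and a long path repeats a place. Two loops are equivalent if $e$ relates them in both directions. Let $\mu(e)$ be the number of pairs $([p],[q])$ of equivalence classes with $(p,q)\notin e$. Then $0\le\mu(e)<\kappa$.

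\begin{lemma}\label{lem:mu}
Let $e$ be an idempotent relation on $Q$.
\begin{enumerate}
\item If $f=uev$ is idempotent, then $\mu(f)\le\mu(e)$.
\item If $p,q$ are loops with $(p,q)\notin e$, then $e'=e\cup e\{(p,q)\}e$ is idempotent and $\mu(e')<\mu(e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For each loop $x$ of $f$, choose a loop $g(x)$ of $e$ with $(x,g(x))\in ue$ and $(g(x),x)\in ev$. Then $(g(x),g(y))\in e$ implies $(x,y)\in f$. On representatives, $g$ therefore sends distinct classes to distinct classes and unrelated pairs to unrelated pairs.

2. Expanding the product gives $e'e'=e'$. A loop $x$ of $e'$ that is not a loop of $e$ satisfies $(x,p),(q,x)\in e$, and so it is $e'$-equivalent to $p$. Thus the classes of $e'$ can be represented by loops of $e$, and these are pairwise $e$-inequivalent. A pair of representatives that is unrelated in $e'$ is unrelated in $e$. It cannot represent the pair $([p],[q])$ of $e$-classes, whose members are related in $e'$. As this pair is counted by $\mu(e)$, the inequality is strict.
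\end{proof}

Say that a relation has \emph{rank at least $j$} if it equals $uev$ for some relations $u,v$ and some idempotent $e$ with $\mu(e)<\kappa-j$. Every relation has rank at least $0$, and none has rank at least $\kappa$. A product has rank at least $j$ if one of its factors does.

We also use Simon's factorisation forest theorem \cite{Simon90}, in the following form. There is $h_0$, depending only on $|Q|$, such that every nonempty sequence of relations on $Q$ is the sequence of leaves of an ordered tree of height at most $h_0$ with two properties. Each inner node is labelled by the product of the labels of its children. Each inner node either has two children, or has more than two, all labelled by the same idempotent.

\begin{proof}[Proof of Lemma~\ref{lem:pebble}]
The direction from right to left follows from Lemma~\ref{lem:weak}(2). For the converse, Dickson's lemma gives $K\ge1$ such that membership of a vector $x$ in $D$ and in $F$ depends only on $\min(x,K)$.

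Consider a $D$-path, and write $z(s)$ for the place of the token $z$ at time $s$. A \emph{block} is a time interval $[s,t]$, where $s<t$, labelled by a relation $R$ on $Q$. The token $z$ \emph{strays} in the block if $(z(s),z(t))\notin R$. The block is \emph{$(j,\ell)$-sound} if $d\Rightarrow_jd'$ holds for all positions $d,d'$ with the same pebbles such that
\begin{itemize}
\item the places of each heavy pebble in $d$ and $d'$ form a pair in $R$, and
\item there are at most $\ell$ light pebbles, and they go from $z(s)$ to $z(t)$ for pairwise distinct tokens $z$.
\end{itemize}
By Lemma~\ref{lem:weak}(1), we may then also add light pebbles that travel along pairs in $R$. We label a concatenation of adjacent blocks by the product of their labels. Concatenation preserves $(j,\ell)$-soundness, and a token that strays in a concatenation strays in one of its parts.

\medskip\noindent\textbf{Claim.} \emph{For all $j$ and $\ell$ there is $N$ with the following property. Every $D$-path of positive length can be cut into $(j,\ell)$-sound blocks, each with fewer than $N$ straying tokens, such that all labels except possibly the last have rank at least $j$.}

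\medskip
We first derive the lemma. Take $N$ for $j=\kappa$, with $\ell$ the number of light pebbles of $c$. Let $n=N+K|Q|$, and take a $D$-path from $c[n]$ into $F$. If it has length zero, then $c\in F$, as $n\ge K$. Otherwise the cutting has just one block, since no label has rank at least $\kappa$. Each heavy pebble has $K$ tokens that do not stray and that end on a common place. Send the pebble there, and let the light pebbles follow their tokens. By soundness, the resulting position $c'$ satisfies $c\Rightarrow_\kappa c'$. For every $n'$, the vector $\min(c'[n'],K)$ lies below the last vector of the path. Hence $c'\in F$.

We prove the claim by induction on $j$, for all $\ell$ at once.

\smallskip\noindent\emph{Base case.}
Cut the path into single steps. Label each step by the set of pairs that at least $K$ tokens traverse. Fewer than $K|Q|^2$ tokens stray. If $d,d'$ are as in the definition of soundness, then every $\min(d[n],K)$ lies below the first vector of the step. Hence $d\in D$, and one advance leads to $d'$.

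\smallskip\noindent\emph{Induction step.}
Take the cutting for $(j,\ell+1)$, with bound $N$. Call a concatenation of consecutive blocks of this cutting a \emph{segment}. All segments are $(j,\ell+1)$-sound. Put
\[
W=|Q|^2(|Q|^\ell+\ell+2),\qquad M_h=(3W+2)^hN,\qquad M=M_{h_0}.
\]
It suffices to prove the following.
\begin{quote}
$(*)$ If at least $M$ tokens stray in a segment, then its label can be enlarged to a $(j+1,\ell)$-sound label of rank at least $j+1$.
\end{quote}
Indeed, we can then repeatedly cut off the shortest initial segment with at least $M$ straying tokens, and enlarge its label. Such a segment has fewer than $M+N$ straying tokens, and the final remainder, if any, has fewer than $M$.

\smallskip\noindent\emph{Finding an idempotent.}
To prove $(*)$, take a factorisation tree for the blocks of the segment. Its nodes are segments. Choose a node of least height $h$ in which at least $M_h$ tokens stray; the root shows that there is one. This node is not a leaf. Each of its children $J_1,\dots,J_m$ has fewer than $M'=M_{h-1}$ straying tokens. Hence $m>2$, and the node and its children are labelled by one idempotent $e$. Since $J_1$ contains a block that is not the last of the path, $e$ has rank at least $j$. By Lemma~\ref{lem:mu}(1), $\mu(e)<\kappa-j$.

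\smallskip\noindent\emph{Finding a new pair.}
At least $3WM'$ tokens stray in the node but in neither $J_1$ nor $J_m$. Let $z$ be one of them. For each index $a$ such that $z$ does not stray in $J_a$, choose a loop $p_a$ through which the pair of $z$ in $J_a$ factors. If $(p_a,p_b)\in e$ held for all successive such indices $a<b$, then by transitivity $z$ would not stray in the node. Fix successive indices with $(p_a,p_b)\notin e$, and call $[a,b]$ the \emph{window} of $z$. Transitivity also gives $b\ge a+2$, and $z$ strays in every $J_i$ with $a<i<b$.

If an index $i$ lies in the window of $z$, then $z$ strays in one of $J_{i-1},J_i,J_{i+1}$. So each index lies in the windows of fewer than $3M'$ tokens. Repeatedly select a window that ends first and discard the windows that contain its endpoint. This yields $W$ pairwise disjoint windows. Keep $|Q|^\ell+\ell+2$ of them that have the same pair $(p_a,p_b)=(p,q)$, and put $e'=e\cup e\{(p,q)\}e$.

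\smallskip\noindent\emph{The node is $(j+1,\ell)$-sound with label $e'$.}
Let $Z$ be the set of at most $\ell$ tokens that the light pebbles follow. Discard the leftmost of the kept windows and those of the tokens in $Z$. More than $|Q|^\ell$ remain. Hence there are two windows $[a,b]$ and $[a',b']$, with $1<a<b<a'$, such that each token of $Z$ has the same place at the start of $J_a$ and at the start of $J_{a'}$. Let $z\notin Z$ be the token of $[a,b]$.

First use the soundness of $J_1\cdots J_{a-1}$, whose label is $e$. A heavy pebble whose required pair is in $e$ goes to a loop through which that pair factors. A heavy pebble whose pair is in $e'\setminus e$ goes to $p$. The light pebbles follow $Z$.

Now let $d$ be any position with the light pebbles on these places and all heavy pebbles on loops. We claim that
\[
d+\mathsf H_q+\mathsf L_p\Rightarrow_jd+\mathsf H_q+\mathsf L_q.
\]
To see this, use the $(j,\ell+1)$-soundness of $J_a,\dots,J_{a'-1}$ in turn. In each of these, every heavy pebble goes from its loop to the same loop. The light pebbles of $d$ follow $Z$, and so they end where they began. In $J_a$, the new light pebble travels along a pair in $e$ from $p$ to the place of $z$ at the end of $J_a$. It follows $z$ through $J_{a+1},\dots,J_{b-1}$. In $J_b$ it travels along a pair in $e$ to $q$, and afterwards it uses the pair $(q,q)$.

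At level $j+1$ we may therefore pour from $p$ to $q$, one after another, the heavy pebbles whose pair is in $e'\setminus e$. Finally, the soundness of $J_{a'}\cdots J_m$ takes every pebble to its destination. This proves that the node is $(j+1,\ell)$-sound with label $e'$.

The original segment has the label $uev$, where $u$ and $v$ are the labels of the parts before and after the node, or the identity if a part is empty. The larger label $ue'v$ is $(j+1,\ell)$-sound. By Lemma~\ref{lem:mu}(2), it has rank at least $j+1$. This proves $(*)$, and with it the claim and the lemma.
\end{proof}

\end{document}
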